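# On Universality of Message-Passing Networks with a Fixed Palette of Random Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features make message-passing networks universal. The known proofs use these features as unique identifiers, which takes at least $\log_2 n$ bits per node on graphs with $n$ nodes. We show that a constant number of bits is enough once the output is averaged over the randomness. There is an absolute constant $q$ such that, for every $n$, if the nodes receive independent uniform colors from a palette of size $q$, then the expected outputs of ordinary message-passing networks approximate every continuous invariant or equivariant function of weighted $n$-node graphs. No higher-order features are used. Universal relational pooling therefore needs $2^{O(n)}$ labelings instead of $n!$, and we show that $2^{\Omega(n)}$ are necessary. The proof rests on a combinatorial theorem: the outcomes of color refinement on the $q$-colorings of a graph determine the graph up to isomorphism.

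## 1 Introduction

Message passing is the standard way to build permutation-equivariant models on graphs. Its separation power is that of color refinement, so it confuses any two regular graphs of the same size and degree (Xu et al., 2019; Morris et al., 2019).

A simple remedy is to attach random labels to the nodes. Averaging over the labels restores exact equivariance, and the resulting model is universal if the labels are pairwise distinct (Murphy et al., 2019; Dasoulas et al., 2020). With distinct labels the network can read off the whole adjacency matrix. The price is a label set that grows with the graph, and an average over at least $n!$ labelings.

Much less is known when the palette is fixed. Nerem et al. (2026) show that two colors separate some graphs that higher-order Weisfeiler–Leman tests do not. They also show that a fixed palette with a fixed number of samples cannot reliably separate all graphs. This leaves a basic question: **is a fixed palette a limit on expressivity, or only on what a few samples can reveal?** To our knowledge, it was open whether any palette of size independent of $n$ makes the averaged model universal.

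We prove that one does. The usual argument is unavailable, since a fixed palette cannot tell apart the leaves of a large star. Moreover, some graphs have no coloring from the palette that color refinement identifies (Example 1). Instead, we order all graphs by an invariant called *height*. We then give each graph a coloring that can be imitated only by graphs of strictly greater height. This triangular structure is enough for approximation.

Our contributions are the following.

- We prove a *separation theorem*: for an absolute constant $q$, the set of outcomes of color refinement over all $q$-colorings is a complete graph invariant (Theorem 1 and Corollary 1).
- We prove *universality* of averaged message passing with a fixed palette, for graph-level and node-level targets on weighted directed graphs (Theorem 2).
- We show that the resulting number of labelings is *optimal* up to the constant in the exponent (Proposition 1).

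## 2 Related Work

Deterministic universal graph networks have been built from high-order tensors or regular representations (Maron et al., 2019; Keriven & Peyré, 2019; Ravanbakhsh, 2020). Node labels avoid large hidden representations. They may be fixed identifiers (Loukas, 2020), randomly permuted identifiers (Murphy et al., 2019), or independent random features (Sato et al., 2021; Abboud et al., 2021; Gonon et al., 2026). Weaker forms of symmetry breaking, such as node dropout (Papp et al., 2021) and marking tuples of nodes (Qian et al., 2022), also increase separation power.

Our proof uses several earlier ideas. Splitting a graph into components after discarding the majority edge type between cells goes back to Goldberg (1983); see also Kiefer & Neuen (2024). Partitioning nodes by their projections onto eigenspaces appears in Babai et al. (1982). Treating the coloring of a block as one color at a coarser level is standard in work on distinguishing numbers (Duyan et al., 2018). Deducing linear independence of graph statistics from triangularity follows Lovász (1967). For node-level outputs, we study each output entry as a function invariant under the stabilizer of its node, as in Pacini et al. (2026).

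## 3 Preliminaries

### 3.1 Graphs and Equivariance

A *graph* on a finite set $V$ is a map $G:V\times V\to\mathbb R^d$. The diagonal holds node features and the other entries hold edge features. We write $\mathcal G_n$ for the space of graphs on $[n]$, with $d$ fixed. The group $S_n$ acts on $\mathcal G_n$ by renaming nodes, and its orbits are the isomorphism classes. A map $f:\mathcal G_n\to\mathbb R^n$ is *equivariant* if $f(gG)_{g(u)}=f(G)_u$ for all $g\in S_n$. A *$q$-coloring* is an arbitrary map $c:V\to[q]$.

### 3.2 Message Passing with Random Colors

**Definition 1 (Networks).** A *message-passing network* $\eta$ of depth $T$ computes
$$
h^0_u=(G(u,u),c_u),\qquad h^{t+1}_u=\phi_t\Big(h^t_u,\ \sum_{v\ne u}\psi_t\big(h^t_v,G(u,v),G(v,u)\big)\Big),
$$
and returns $\eta(G,c)_u=h^T_u\in\mathbb R$. The maps $\phi_t,\psi_t$ are multilayer perceptrons with a fixed continuous non-polynomial activation. The *averaged network* is
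$$
\bar\eta(G)=q^{-n}\sum_{c\in[q]^n}\eta(G,c).
$$

The map $\bar\eta$ is exactly equivariant. On a sparse graph, the messages along non-edges are recovered from one global sum, so Definition 1 is the usual message-passing model with global readout.

### 3.3 Color Refinement and Separation

**Definition 2 (Color Refinement).** Set $\kappa_0(u)=(G(u,u),c_u)$ and
$$
\kappa_{t+1}(u)=\Big(\kappa_t(u),\ \{\!\{(\kappa_t(v),G(u,v),G(v,u)):v\neq u\}\!\}\Big).
$$
Two colored $n$-node graphs are *equivalent*, written $(G,c)\equiv(H,c')$, if their multisets of values of $\kappa_{2n}$ agree.

By round $2n$, the partition that $\kappa_t$ induces on the $2n$ nodes of both graphs is stable. Equivalent inputs therefore give the same multiset of outputs under every network.

**Prior Work.** The closest results are the following.

1. With one color, separation is that of color refinement (Xu et al., 2019; Morris et al., 2019).
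2. Averaging over the $n!$ bijective $n$-colorings gives full separation (Murphy et al., 2019).
3. Features that are pairwise distinct with high probability give universality in probability (Abboud et al., 2021; Gonon et al., 2026).
4. With the palette and the number of samples both fixed, the model is incomparable with the $k$-dimensional Weisfeiler–Leman test for every $k\ge2$ (Nerem et al., 2026, Theorem 8).

## 4 Separation with a Fixed Palette

One might hope to give every graph a coloring that no other graph can imitate. This is impossible.

**Example 1.** Let $G$ be a disjoint union of more than $q^3$ triangles. In any $q$-coloring, two triangles carry the same colors $\alpha,\beta,\gamma$. Replace them by a hexagon colored $\alpha,\beta,\gamma,\alpha,\beta,\gamma$. The new colored graph is equivalent to the old one, although the underlying graphs are not isomorphic.

In this example the imitating graph has fewer components than $G$. The next theorem shows that imitation can always be forced to go in one direction.

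**Theorem 1.** There are an absolute constant $q_0$ and an isomorphism-invariant map $\operatorname{ht}$ from graphs to a totally ordered set with the following property. Every graph $G$ has a $q_0$-coloring $c$ such that, whenever $(H,c')\equiv(G,c)$,
$$
H\cong G\qquad\text{or}\qquad \operatorname{ht}(H)>\operatorname{ht}(G).
$$

The constant depends on neither the number of nodes nor the features.

**Corollary 1.** Let $q\ge q_0$. If the $q$-colorings of $G$ and of $H$ realize the same set of equivalence classes, then $G\cong H$.

*Proof.* Otherwise Theorem 1, applied to each graph in turn, gives $\operatorname{ht}(H)>\operatorname{ht}(G)>\operatorname{ht}(H)$. ∎

The proof of Theorem 1 occupies the appendices. We reduce $G$ to single nodes by refining an equitable partition and splitting into components. The height records the course of this reduction.

The number of steps is unbounded, so we cannot spend new colors on each step. Colors are therefore taken to be short lattice vectors, and each step is stored in their *sums over the cells that it creates*. Later steps preserve these sums. A spectral argument shows that whenever the graph does not split, some refinement can be read from such sums.

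One further coordinate sums to a unit of the Eisenstein integers on every cell. An imitating graph then cannot have smaller components, because the sum over such a component would be a nonzero lattice point of modulus less than one.

## 5 Universality of Averaged Networks

### 5.1 Invariant and Equivariant Targets

**Theorem 2.** Let $q\ge2q_0$. For every $n$, every continuous equivariant $f:\mathcal G_n\to\mathbb R^n$, every compact $K\subset\mathcal G_n$ and every $\varepsilon>0$, there is a message-passing network $\eta$ of depth $2n+1$ with
$$
\sup_{G\in K}\|\bar\eta(G)-f(G)\|_\infty<\varepsilon .
$$
The same holds for continuous invariant $f:\mathcal G_n\to\mathbb R$ after mean pooling over the nodes.

No nonlinearity is applied after the average. A single forward pass is thus an unbiased estimator of the approximant.

*Proof.* The invariant statement follows from the equivariant one applied to $(f,\dots,f)$. Perceptrons approximate continuous maps uniformly on compact sets (Pinkus, 1999), and there are finitely many colorings. We may therefore allow arbitrary continuous $\phi_t,\psi_t$.

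Such networks have two properties. First, any continuous function of the node outputs of finitely many networks is again a network output, by running them in parallel. Second, on a finite set of inputs, any function of $\kappa_{2n+1}(u)$ is a network output. To see this, choose each $\psi_t$ one-hot and each intermediate $\phi_t$ injective on the finitely many arguments that occur. Note that $\kappa_{2n+1}(u)$ determines $c_u$ and the equivalence class of $(G,c)$.

*Step 1: interpolation on finite sets.* Let $\mathcal F\subset\mathcal G_n$ be finite. Let $(G_1,u_1),\dots,(G_N,u_N)$ represent the isomorphism classes of rooted graphs $(G,u)$ with $G\in\mathcal F$. Regard a rooted graph as a graph with one extra node feature marking the root, and list the representatives in order of nondecreasing height.

Take the coloring of the rooted graph $(G_i,u_i)$ given by Theorem 1, and append the root mark to it. This gives a coloring $c_i$ of $G_i$ from a palette of size $2q_0$. There is a network $\eta_i$ such that, for $G\in\mathcal F$,
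$$
\eta_i(G,c)_u=\mathbf 1\big[(G,c)\equiv(G_i,c_i)\text{ and }c_u\text{ carries the root mark}\big].
$$
We have $\bar\eta_i(G_i)_{u_i}\ge q^{-n}$. By Theorem 1, $\bar\eta_i(G_l)_{u_l}=0$ for $l<i$. The matrix $(\bar\eta_i(G_l)_{u_l})_{i,l}$ is thus triangular and invertible. An entry of an equivariant map depends only on the rooted isomorphism class. Hence a linear combination of the $\bar\eta_i$ equals $f$ on $\mathcal F$.

*Step 2: gluing.* Let $\pi(G)$ list the power sums $\sum_{u,v}G(u,v)^\alpha$ over multi-indices $|\alpha|\le n^2$. Two layers compute $\pi(G)$ at every node, independently of $c$. These power sums determine the multiset of entries of $G$, so the fibers of $\pi$ are finite.

For $b\in\pi(K)$, Step 1 gives a network $\eta_b$ with $\bar\eta_b=f$ on $\pi^{-1}(b)$. The set $\{G\in K:\|\bar\eta_b(G)-f(G)\|_\infty\ge\varepsilon/2\}$ is compact, and its image under $\pi$ misses an open neighborhood $O_b$ of $b$. Cover $\pi(K)$ by finitely many $O_b$, and take a continuous partition of unity $(\rho_b)$ on $\pi(K)$ subordinate to this cover. Then
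$$
\eta(G,c)=\sum_b\rho_b(\pi(G))\,\eta_b(G,c)
$$
is a network, and its average is within $\varepsilon/2$ of $f$ on $K$. ∎

### 5.2 Optimality

Theorem 2 averages over $2^{O(n)}$ labelings. No permutation-invariant scheme with subexponentially many labelings suffices, whatever its palette.

**Proposition 1.** There is $\delta>0$ such that, for all large $n$, some two non-isomorphic simple $n$-node graphs have the following property. For every network and every $S_n$-invariant distribution supported on fewer than $2^{\delta n}$ labelings $[n]\to\mathbb N$, the multiset of node outputs has the same law on both graphs.

This is a short consequence of the theorem of Cai et al. (1992); see Appendix E.

## 6 Limitations

The constant $q_0$ given by our proof is very large, so the gain over identifiers is asymptotic. We do not know whether two colors suffice. Theorem 2 concerns the exact expectation. The events used in its proof may be exponentially unlikely, and we bound neither the variance nor the width. By the result of Nerem et al. (2026), a fixed number of samples cannot replace the expectation. Finally, the palette is independent of $n$, but the network is not.

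## 7 Conclusions

Unique identifiers are unnecessary for the universality of averaged message passing. A constant number of random bits per node suffices for all weighted graphs, and this is optimal up to a constant factor. The smallest sufficient palette, and the trade-off between palette size and number of samples, remain to be determined.

## A Equitable Partitions

Throughout, $m_0\ge100$ is an absolute integer constant, large enough for Lemmas 3 and 5. Let $\zeta=e^{i\pi/3}$. Every nonzero element of $\mathbb Z[\zeta]$ has modulus at least $1$. A *unit* is one of the six powers of $\zeta$. For a function $y$ on nodes, $y(B)$ denotes $\sum_{v\in B}y(v)$.

The *type* of a pair $u\neq v$ is $(G(u,v),G(v,u))$. A partition $P$ of $V$ is *equitable* if two conditions hold:

- $G(u,u)$ is constant on each cell.
- For all cells $C,D$ and every type $\tau$, the number of $v\in D\setminus\{u\}$ such that $(u,v)$ has type $\tau$ is the same for all $u\in C$.

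These numbers, the cell sizes and the diagonal features are the *parameters* of $P$. Every partition $S$ has a coarsest equitable refinement $\operatorname{cl}(S)$, obtained by running color refinement from $S$.

A *relation* of $P$ is a nonempty set consisting of all pairs of one type in some $C\times D$. It is biregular, and we identify it with its $0/1$ matrix. A set $F$ of relations defines an undirected graph on $V$, whose connected components we call the *components of $F$*.

We say that $(G,Q)$ and $(H,Q')$ are *matched* if $Q,Q'$ are equitable and a parameter-preserving bijection between their cells is given. If $(G,c)\equiv(H,c')$, then the partitions given by $\kappa_{2n}$ are matched.

A function is *$Q$-measurable* if it is constant on the cells of $Q$. Such functions, unions of cells, and partitions coarser than $Q$ are carried to $H$ by the bijection. We call the result their *transport* and denote it by a prime. Refinement started from a partition coarser than $Q$ depends only on the parameters of $Q$. Hence transport commutes with $\operatorname{cl}$ and preserves equitability and parameters.

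**Lemma 1.** Let $Q$ be an equitable refinement of an equitable partition $P$, and let $(H,Q')$ be matched with $(G,Q)$. Let $F$ be a set of relations of $P$, and $F_H$ the corresponding set for $P'$. Join two cells of $Q$ if $F$ has an edge between them, and call the union of the cells in a resulting component a *cluster*.

1. Each component $Y$ of $F$ lies in one cluster, and there is $\theta(Y)\in(0,1]$ with $|Y\cap B|=\theta(Y)|B|$ for every $Q$-cell $B$ in that cluster. The same holds for $F_H$, whose clusters are the transported ones.
2. Let $y:V\to\mathbb Z[\zeta]$ be $Q$-measurable, and suppose that $y(Y\cap C)$ is a unit for some $C\in P$. Then $\theta(Y^*)\ge\theta(Y)$ for every component $Y^*$ of $F$ in the cluster of $Y$, and for every component $Y^*$ of $F_H$ in the transported cluster.

*Proof.* Between two joined cells $B_1,B_2$, the graph $F$ is biregular with positive degrees $k_1,k_2$. Counting edges gives $k_1|B_1|=k_2|B_2|$ and $k_1|Y\cap B_1|=k_2|Y\cap B_2|$. This proves (1).

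By (1), the sum of $y$ over $Y^*\cap C$, or of $y'$ over $Y^*\cap C'$, equals $\frac{\theta(Y^*)}{\theta(Y)}\,y(Y\cap C)$. It is a nonzero element of $\mathbb Z[\zeta]$, so its modulus $\theta(Y^*)/\theta(Y)$ is at least $1$. ∎

## B The Reduction and the Height

### B.1 Definition

A *state* is a pair $(G,P)$, where $P$ is an equitable partition with ordered cells. Suppose that $|V|\ge2$.

Call a relation $R\subseteq C\times D$ *minor* if $|R|\le|C||D|/2$. Each $C\times D$ contains at most one relation that is not minor. The reverse of a minor relation is minor. By biregularity, no minor relation involves a singleton cell.

List the minor relations with $|C|\le|D|$ as $R_1,R_2,\dots$, ordered lexicographically by $C$, $D$ and type. Put $F_i=\{R_1,\dots,R_i\}$, with $F_0=\emptyset$. Let $j$ be the least index such that some component of $F_j$ contains an entire non-singleton cell.

**Splitting states.** If there is no such $j$, the set of all minor relations has components $Y_1,\dots,Y_N$ with $N\ge2$. A pair $(u,v)\in C\times D$ with endpoints in different components lies in the unique non-minor relation of $C\times D$.

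Every equitable refinement $Q$ of $P$ restricts to an equitable partition of each $Y_i$. Indeed, the counts for the minor relations of $P$ are unchanged, and each remaining count follows from the size of the restricted cell. In particular:

$(\ast)$ The parameters of $Q|_{Y_i}$ are determined by those of $P$ and $Q$ together with the sizes $|B\cap Y_i|$, $B\in Q$.

The *children* of the state are $(G[Y_i],P|_{Y_i})$, with the inherited order. Its *record* is $r(G,P)=(0,0,0,-N)$.

**Refining states.** If $j$ exists, write $R=R_j\subseteq C\times D$ and set
$$
m=|D|,\qquad s=m^{1/25},\qquad k=|R|/|C|.
$$
By Lemma 1 with $Q=P$, a component of $F_j$ containing a non-singleton cell is a union of cells. It is not a component of $F_{j-1}$, so it contains an edge of $R$. Thus $C\cup D$ lies in one component of $F_j$.

A *piece* is the intersection of $C$ or of $D$ with a component of $F_{j-1}$. It is *large* if it has more than $s$ nodes. We define a refinement $S$ of $P$ by the first applicable case.

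- **(I)** If $m\le m_0$, split $C$ into singletons.
- **(II)** If $k\ge32s^2$, split $C$ spectrally using $M=RR^\top$.
- **(III)** If there is a large piece, make each large piece a class. What remains of $C$, and of $D$, forms one class each, if nonempty.
- **(IV)** Otherwise, let $\Lambda$ be the operator on $\mathbb R^{C\cup D}$ that averages over the intersections of $C\cup D$ with the components of $F_{j-1}$. Split $C$ spectrally using the $C\times C$ block $M$ of $(\Lambda+R+R^\top)^3$.

Before defining the spectral split, we note a property of these operators. Let $Q$ be any equitable refinement of $P$.

$(\ast\ast)$ The operators $R$, $R^\top$, $\Lambda$ and $M$ preserve $Q$-measurability and commute with transport.

For $R$ and $R^\top$ this is equitability. For $\Lambda$ it follows from Lemma 1(1), since the average of a $Q$-measurable function over the part of a component in $C\cup D$ depends only on its cluster. Taking $Q=P$ shows that the symmetric matrix $M$ has constant row sums.

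Let $\lambda$ be the largest eigenvalue of $M$ on the zero-sum vectors of $\mathbb R^C$, and let $W$ be the corresponding space of zero-sum eigenvectors. To *split $C$ spectrally* is to put $u$ and $v$ in the same class exactly when $f(u)=f(v)$ for all $f\in W$.

In every case $S\ne P$. In case (III) this holds because, by minimality of $j$, no piece is a whole cell. Put $P^+=\operatorname{cl}(S)$ and define the record
$$
r(G,P)=\big(1/j,\ \mathbf 1[\text{case III}],\ \lambda,\ |P^+|\big),
$$
where $\lambda=0$ in cases (I) and (III).

**Definition 3 (Height).** Heights are finitely supported real sequences, ordered lexicographically. A one-node state has height $0$. Otherwise $\operatorname{ht}(G,P)$ is the record $r(G,P)$ followed by

- the entrywise sum of the heights of the children, for a splitting state;
- the maximum of $\operatorname{ht}(G,P^+)$ over all orderings of $P^+$, for a refining state.

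Finally, $\operatorname{ht}(G)$ is the maximum of $\operatorname{ht}(G,P)$ over the orderings $P$ of $\operatorname{cl}(\{V\})$.

The recursion terminates because $(|V|,|V|-|P|)$ decreases lexicographically. All constructions are isomorphism-invariant.

### B.2 Reading a Refinement from Sums

For a vector $z$ on a cell $B$, its *spread* $\operatorname{sp}(z)$ is $|B|$ minus the size of its largest level set. We extend such vectors by zero to $V$.

**Lemma 2.** Let $M$ be a symmetric, nonnegative, irreducible matrix indexed by $C$. Suppose that all row sums equal $\omega$, each row has at most $\Delta$ nonzero entries, and these entries are at least $\mu$. If $s\geq 1$ and $|C|>8s^3\Delta\omega/\mu$, then every eigenvector $f$ for the second largest eigenvalue $\lambda$ has $\operatorname{sp}(f)>s$.

*Proof.* Suppose that $f$ equals a constant $\beta$ outside a set of at most $s$ nodes. Some node is neither in that set nor adjacent to it. At this node $\omega\beta=\lambda\beta$. Since $\lambda<\omega$, we get $\beta=0$. So the support $X$ of $f$ has at most $s$ nodes.

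A path with at most $s$ edges joins a maximizer of $|f|$ to a zero of $f$. By Cauchy–Schwarz,
$$
(\omega-\lambda)\|f\|_2^2=\tfrac12\sum_{u,v}M_{uv}(f(u)-f(v))^2\ \ge\ \frac{\mu\|f\|_\infty^2}{s}\ \ge\ \frac{\mu\|f\|_2^2}{s^2}.
$$
Hence $\lambda\le\omega-\mu/s^2$.

The principal submatrix on $X$ has eigenvalue $\lambda$, so the submatrix on some connected component of $X$ has spectral radius at least $\lambda$. Add one adjacent node to this component, and call the result $X_1$. By Perron–Frobenius the spectral radius strictly increases. Thus some vector supported on $X_1$ has Rayleigh quotient greater than $\lambda$.

Let $X_2$ consist of the nodes that are neither in $X_1$ nor adjacent to it. Then $|C\setminus X_2|\le4s\Delta$, so $|X_2|>4s^3\Delta\omega/\mu$. The indicator of $X_2$ has Rayleigh quotient at least
$$
\omega-\frac{4s\Delta\omega}{|X_2|}>\omega-\frac{\mu}{s^2}\ge\lambda .
$$
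The two vectors have disjoint, non-adjacent supports. They span a plane on which the Rayleigh quotient exceeds $\lambda$, contradicting the Courant–Fischer theorem. ∎

For $x:V\to\mathbb Z^{300}$, write $\langle z,x\rangle=\sum_vz(v)x(v)\in\mathbb R^{300}$.

**Lemma 3.** In cases (II)–(IV) there is a family $Z$ of at most $2m^2$ vectors, each $P^+$-measurable, supported on $C$ or on $D$, and of spread at least $s$ there, with the following property. Let $Q$ be an equitable refinement of $P$, and let $x:V\to\mathbb Z^{300}$ and $y:V\to\mathbb Z[\zeta]$ be $Q$-measurable. If $\langle z,x\rangle\ne0$ for all $z\in Z$ and $y$ sums to a unit on every class of $S$, then $Q$ refines $P^+$.

*Proof.* Since $Q$ is equitable, it suffices to show that it refines $S$.

*Case (III).* For any two large pieces $B_1,B_2$ of the same cell, put $\mathbf 1_{B_1}/|B_1|-\mathbf 1_{B_2}/|B_2|$ in $Z$. Its spread exceeds $s$.

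Suppose that a $Q$-cell meets a large piece $B_1$ and another piece $B_2$. The corresponding components of $F_{j-1}$ lie in one cluster. Lemma 1(2) gives $|B_2|\ge|B_1|$, so $B_2$ is large. By Lemma 1(1), $x$ has the same average on $B_1$ and $B_2$. This contradicts the assumption on $Z$.

*Cases (II) and (IV).* Let $\Pi$ be the orthogonal projection of $\mathbb R^C$ onto $W$. It is a polynomial in $M$ composed with subtraction of the mean, so it preserves $Q$-measurability by $(\ast\ast)$. For $u,v\in C$ in different classes of $S$, put
$$
f=\Pi(e_u-e_v)\in W\setminus\{0\},\qquad g=R^\top f.
$$
Both vectors are $P^+$-measurable. If $u$ and $v$ lie in the same $Q$-cell, then
$$
\langle f,x\rangle=(\Pi x)(u)-(\Pi x)(v)=0,\qquad \langle g,x\rangle=(\Pi Rx)(u)-(\Pi Rx)(v)=0 .
$$
It therefore suffices to show that one of $f,g$ has spread at least $s$, and to put that one in $Z$.

In case (II), $M$ has trace $k|C|$. Its eigenvalue on constants is $k|R|/|D|\le k|C|/2$. Hence $\lambda\ge k/2\ge16s^2$.

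Any zero-sum vector $z$ satisfies $\|z\|_1\le2\sqrt{\operatorname{sp}(z)}\,\|z\|_2$, because its $\ell_1$ mass on a level set is at most its mass elsewhere. Both $f$ and $g$ have zero sum, so
$$
\|g\|_2^2=\langle f,Rg\rangle\le\|f\|_1\|g\|_1\le4\sqrt{\operatorname{sp}(f)\operatorname{sp}(g)}\,\|f\|_2\|g\|_2 .
$$
Since $\|g\|_2^2=\lambda\|f\|_2^2$, we obtain $\operatorname{sp}(f)\operatorname{sp}(g)\ge\lambda/16\ge s^2$.

In case (IV), put $L=\Lambda+R+R^\top$. Its support graph on $C\cup D$ is connected, because $C\cup D$ lies in one component of $F_j$. Outside $C$, the only edges come from $\Lambda$, and they form disjoint cliques. A path can thus be shortened to have at most three edges between consecutive visits to $C$. As $L$ has positive diagonal, $M$ is irreducible.

All pieces have at most $s$ nodes, and both degrees of $R$ are at most $k<32s^2$. So each row of $L$ has $O(s^2)$ nonzero entries and sum $O(s^2)$, and every nonzero entry is at least $1/(2s)$. For $M$ this gives $\Delta,\omega=O(s^6)$ and $\mu\ge(2s)^{-3}$. Therefore $8s^3\Delta\omega/\mu=O(s^{18})$.

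On the other hand, $|C|\ge m/k\ge s^{23}/32$. For $m_0$ large enough, Lemma 2 applies and gives $\operatorname{sp}(f)>s$. ∎

### B.3 Monotonicity of the Record

**Lemma 4.** Let $(G,P)$ be a refining state, $Q$ an equitable refinement of $P^+$, and $(H,Q')$ matched with $(G,Q)$. Suppose that some $Q$-measurable $y:V\to\mathbb Z[\zeta]$ sums to a unit on every cell of $P$ and every class of $S$. Then $(H,P')$ is a refining state and $r(H,P')\ge r(G,P)$. If equality holds, then $(P')^+=(P^+)'$.

*Proof.* A subscript $H$ marks objects constructed from $(H,P')$. The two states have the same parameters, hence corresponding lists of minor relations.

The component of $F_j$ containing $C$ has $\theta=1$, and $y(C)$ is a unit. By Lemma 1(2), its transport is a component of the corresponding graph in $H$. So $j_H$ exists and $j_H\le j$. If the inequality is strict, we are done.

Assume $j_H=j$. Then $m,s,k$ agree, so if either state is in case (I) or (II), both are in that case. We show that either one of the first three entries of the record already gives a strict inequality, or these entries agree and $S_H$ refines $S'$.

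- In case (I), $S_H=S'$.
- If $G$ is in case (III), each large piece is a union of $Q$-cells and has unit $y$-sum. Its component has $\theta=1$, so by Lemma 1(2) its transport is a large piece of $H$. Thus $H$ is in case (III) and $S_H$ refines $S'$.
- If $G$ is in case (IV) and $H$ is in case (III), the second entry is larger for $H$.
- If both are in case (II), or both in case (IV), the vectors of $W$ are $Q$-measurable. By $(\ast\ast)$, their transports are zero-sum eigenvectors of $M_H$ with eigenvalue $\lambda$. Hence $\lambda_H\ge\lambda$. If $\lambda_H=\lambda$, then $W_H\supseteq W'$, and $S_H$ refines $S'$.

When $S_H$ refines $S'$, the partition $(P')^+$ refines $\operatorname{cl}(S')=(P^+)'$. It has at least as many cells, with equality only if the two partitions coincide. ∎

## C Storing All Steps in One Palette

Put $a=7(m_0+1)$. A *budget* on a partition assigns to every class $B$ a unit $y_B$ and a vector $x_B\in\mathbb Z^{300}$ with
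$$
\|x_B\|_\infty\le a\sqrt{|B|}.
$$
A budget on a finer partition *extends* it if the values on the parts of each $B$ add up to $(x_B,y_B)$. A budget on the partition into singletons is a coloring $(x,y)$ from a palette of size
$$
q_0=6(2a+1)^{300}.
$$
If $z$ is $P^+$-measurable, then $\langle z,x\rangle$ is the same for all colorings that extend a given budget on $P^+$. We use the same notation for this common value.

We need two published facts.

- There are constants $\Delta_0,h>0$ such that every finite set $B$ carries a multigraph of degree at most $\Delta_0$ in which at least $h|X|$ edges leave each $X\subseteq B$ with $|X|\le|B|/2$ (see Dinur, 2007, Section 2).
- If $N$ real numbers are nonzero, their sum with independent uniform signs takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$ (Erdős, 1945).

**Lemma 5.** Let $P^+$ refine $S$ and let $S$ refine $P$. Every budget on $P$ extends to a budget on $P^+$ whose $y$-values sum to a unit on each class of $S$. In addition, either of the following can be arranged.

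1. If $P^+$ splits a given cell $C$ of size at most $m_0$ into singletons, their $x$-values are distinct.
2. Let $C,D\in P$ with $|C|\le|D|=m$ and $m>m_0$. Let $Z$ consist of at most $2m^2$ $P^+$-measurable vectors, each supported on $C$ or on $D$ and of spread at least $s=m^{1/25}$ there. Then $\langle z,x\rangle\neq0$ for all $z\in Z$.

*Proof.* Since $1=\zeta+\zeta^{-1}$, a unit is a sum of any prescribed positive number of units. Apply this from $P$ to $S$, and then from $S$ to $P^+$. It remains to choose $x$.

*Step 1: room for perturbations.* Fix one coordinate and a cell of size $\ell$ with at least two parts, of sizes $\ell_i$. Put $\mu_i=\min(\ell_i,\ell-\ell_i)\geq 1$. At most one part is larger than $\ell/2$, and for that part $\sqrt{\mu_i}$ is at most the sum of the other $\sqrt{\ell_{i'}}$. Hence
$$
\sum_i\sqrt{\ell_i}-\sqrt\ell=\sum_i\sqrt{\ell_i}\Big(1-\sqrt{\ell_i/\ell}\Big)\ge\big(1-2^{-1/2}\big)\sum_{\ell_i\le\ell/2}\sqrt{\ell_i}\ge\frac17\sum_i\sqrt{\mu_i}.
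$$
The nonnegative integers $w_i=\lfloor a\sqrt{\ell_i}-m_0\sqrt{\mu_i}\rfloor$ therefore have sum at least $a\sqrt\ell$. Choose integers $b_i$ with $|b_i|\le w_i$ that add up to the prescribed value. Then $b_i+t_i$ is a valid extension for all integers $t_i$ satisfying
$$
\sum_it_i=0,\qquad |t_i|\le m_0\sqrt{\mu_i}.\tag{1}
$$
Taking $t_i=0$ proves the first assertion.

For item 1, all $w_i$ on $C$ are equal. List the parts so that the $b_i$ are nondecreasing, and take $t_i=2i-\ell-1$. This satisfies (1) and makes $b_i+t_i$ strictly increasing.

*Step 2: a random flow.* For item 2, place an expander on each cell in $\{C,D\}$ and orient its edges. Put $p=s^{-1/2}=m^{-1/50}$. Independently for every edge $e$ and every coordinate, let $\xi_e$ equal $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Let $t_i$ be the net flow into part $i$. These numbers sum to zero on each cell. On the other cells take $t_i=0$.

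Each $t_i$ is a sum of at most $\Delta_0\mu_i$ independent copies of $\xi_e$. Put $\gamma=\log(1/p)$. Comparing power series gives $\mu_i(\cosh(\gamma/\sqrt{\mu_i})-1)\le\cosh\gamma-1\le1/p$. Therefore
$$
\mathbb E\,e^{\gamma t_i/\sqrt{\mu_i}}\le\exp\Big(\Delta_0\mu_i\,p\big(\cosh(\gamma/\sqrt{\mu_i})-1\big)\Big)\le e^{\Delta_0}.
$$
It follows that $\Pr[|t_i|>100\sqrt{\mu_i}]\le2e^{\Delta_0}m^{-2}$. There are at most $2m$ parts and $300$ coordinates, so (1) fails with probability $O(1/m)$.

*Step 3: anticoncentration.* Fix $z\in Z$. Every level set other than a largest one contains at most half of the cell. Hence at least $hs/2$ expander edges join nodes with different values of $z$. One coordinate of $\langle z,x\rangle$ equals a constant plus
$$
\sum_{e=(u,v)}\xi_e\,\big(z(v)-z(u)\big).
$$
Let $N$ be the number of nonzero terms. It is binomial with success probability $p$ and at least $hs/2$ trials. Conditioning on which terms are nonzero, this coordinate vanishes with probability at most
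$$
\mathbb E(N+1)^{-1/2}\le\big(\mathbb E(N+1)^{-1}\big)^{1/2}\le(phs/2)^{-1/2}=O(m^{-1/100}).
$$
The coordinates are independent, so $\Pr[\langle z,x\rangle=0]=O(m^{-3})$. A union bound over $Z$ gives total failure probability $O(1/m)$. The implied constant does not depend on $m_0$, so this probability is below $1$ when $m_0$ is large enough. ∎

## D Proof of Theorem 1

We prove a stronger statement by induction.

**Proposition 2.** For every state $(G,P)$, every budget on $P$ extends to a coloring $c=(x,y)$ with the following property. Let $Q$ be an equitable refinement of $P$ for which $c$ is measurable, and let $(H,Q')$ be matched with $(G,Q)$. Then
$$
\operatorname{ht}(H,P')\ge\operatorname{ht}(G,P).
$$
If equality holds, some isomorphism $G\to H$ maps each cell of $P$ to its transport.

*Proof.* We use lexicographic induction on $(|V|,|V|-|P|)$. For one node, the budget is already a coloring, and matched graphs are isomorphic.

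*Refining states.* Give $P^+$ an ordering that attains the maximum in Definition 3. Extend the budget to $P^+$ by Lemma 5, using item 1 in case (I) and otherwise item 2 with the family of Lemma 3. The induction hypothesis for $(G,P^+)$ extends this budget to a coloring $c$.

Let $Q$ and $H$ be as in the statement. Then $Q$ refines $P^+$. In case (I) this holds because $x$ is injective on $C$, and in the other cases it is Lemma 3. Lemma 4 now gives $r(H,P')\ge r(G,P)$. A strict inequality between records gives a strict inequality between heights.

If the records agree, then $(P^+)'$ is one of the orderings of $(P')^+$. The part of $\operatorname{ht}(H,P')$ following the record is thus at least $\operatorname{ht}(H,(P^+)')$. By induction, this is at least $\operatorname{ht}(G,P^+)$. If equality holds throughout, induction supplies an isomorphism respecting $P^+$, and hence $P$.

*Splitting states.* Let $Y_1,\dots,Y_N$ be the components. By Lemma 5, extend the budget to the nonempty sets $C\cap Y_i$ with $C\in P$. Color each child using the induction hypothesis, and let $c$ be the union of these colorings.

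Let $Q$ and $H$ be as in the statement. If $(H,P')$ is a refining state, its record has a positive first entry, so its height is strictly larger. Suppose that it is a splitting state.

Apply Lemma 1 to the set of all minor relations. Every nonempty $C\cap Y_i$ has unit $y$-sum. By Lemma 1(2), all components of $G$ in one cluster have the same value of $\theta$. Every component of $H$ in the transported cluster has at least that value. In each graph, the values of $\theta$ over a cluster add up to $1$. Therefore $H$ has at most $N$ components. If it has fewer, its record is strictly larger.

If $H$ has exactly $N$ components, the values of $\theta$ agree cluster by cluster. We can then list its components as $Y_1^*,\dots,Y_N^*$ so that
$$
|Y_i^*\cap B'|=|Y_i\cap B|\qquad\text{for all }B\in Q .
$$
By $(\ast)$, the pairs $(G[Y_i],Q|_{Y_i})$ and $(H[Y_i^*],Q'|_{Y_i^*})$ are matched. By induction, each child of $H$ has height at least that of the corresponding child of $G$. Lexicographic order is compatible with addition, so the required inequality follows.

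Equality forces equality for every child. Induction then gives isomorphisms $G[Y_i]\to H[Y_i^*]$ that respect the cells of $P$. Their union is an isomorphism $G\to H$. Indeed, a pair in $C\times D$ with endpoints in different components has the non-minor type of $C\times D$, which is also the non-minor type of $C'\times D'$. ∎

*Proof of Theorem 1.* Let $P$ be an ordering of $\operatorname{cl}(\{V\})$ attaining $\operatorname{ht}(G)$. Assign $(x_B,y_B)=(0,1)$ to each cell, and let $c$ be the $q_0$-coloring given by Proposition 2.

Suppose that $(H,c')\equiv(G,c)$. The partitions $Q,Q'$ given by $\kappa_{2n}$ are matched, $c$ is $Q$-measurable, and $Q$ refines $P$. The transport $P'$ is an ordering of the coarsest equitable partition of $H$. Hence
$$
\operatorname{ht}(H)\ge\operatorname{ht}(H,P')\ge\operatorname{ht}(G,P)=\operatorname{ht}(G),
$$
and equality implies $H\cong G$. ∎

## E Proof of Proposition 1

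By Cai et al. (1992), after padding with isolated nodes, there is $\delta\in(0,1/3]$ with the following property. For every large $n$, two non-isomorphic simple $n$-node graphs satisfy the same sentences of first-order logic with counting quantifiers and at most $\delta n+2$ variables. Fix such a pair.

An invariant distribution is a mixture of uniform distributions on orbits of labelings. It suffices to treat one orbit with fewer than $2^{\delta n}$ elements. Let $n-t$ be the size of its largest label class.

Suppose that $t\ge\delta n$. Then some union of label classes has size $b\in[\delta n,(1-\delta)n]$: take the largest class if it has at least $\delta n$ nodes, and otherwise add classes until this size is reached. The orbit then has at least $\binom nb\ge2^{\delta n}$ elements, a contradiction. So $t<\delta n$.

A uniform labeling in the orbit is obtained by choosing a uniform injective $t$-tuple, giving its entries prescribed labels, and giving all other nodes the common label. Each value of $\kappa_{2n}$ is definable in counting logic using $t$ variables for the tuple and two more. The statement that exactly a given number of tuples produce a given equivalence class is therefore expressible with $t+2$ variables. These numbers agree on the two graphs, and so do the laws of the multisets of network outputs. ∎
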